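# Tail Thresholds for Multilevel Particle Filters in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multilevel particle filter (MLPF) for a diffusion observed in continuous time, with resampling at integer times. For bounded coefficients, Jasra, Yu and Heng obtain a mean square error (MSE) of $\mathcal O(\epsilon^2)$ at cost $\mathcal O(\epsilon^{-3})$. We determine how far boundedness can be relaxed for globally Lipschitz coefficients, at a fixed time and with data drawn from the model.

Suppose that the observation function has tails $\mathcal O(e^{-cy^\alpha})$ along the signal and its Euler schemes. For $\alpha>2$ the cost $\mathcal O(\epsilon^{-3})$ persists. For $\alpha=2$ the cost is polynomial, but no exponent serves all models. For $\alpha<2$ and bounded Lipschitz test functions, the worst-case cost is $\exp\{\Theta(\log^{2/\alpha}\epsilon^{-1})\}$ for the particle filter and $\exp\{\Theta(\log^{4/\alpha^2}\epsilon^{-1})\}$ for the MLPF started at level $0$. The last lower bound is proved at time one, for a degenerate signal. Thus the multilevel method can be superpolynomially slower than the single-level one.

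For $\alpha=1$ we give a uniformly elliptic model and a linear test function for which the MSE of both methods tends to infinity, whenever all sample sizes lie between fixed positive powers of the inverse finest step size. This cannot happen for $\alpha>1$.

## 1 Introduction

The filter of a diffusion observed in white noise is usually approximated by discretizing time and running a particle filter (PF). The MLPF [8] combines such filters across step sizes, following the multilevel idea [5]. Jasra, Yu and Heng [11] analyze it in continuous time and lower the cost bound for an MSE of $\mathcal O(\epsilon^2)$ from $\mathcal O(\epsilon^{-4})$ to $\mathcal O(\epsilon^{-3})$.

Their theorem assumes bounded coefficients. It is stated under the reference measure $\overline{\mathbb P}$, where the data are pure noise, with a remark that it transfers to the model measure $\mathbb P$. They regard boundedness as mainly technical. Their experiments use unbounded Lipschitz coefficients, a linear test function and data drawn from $\overline{\mathbb P}$.

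We show that under $\mathbb P$ the extension to unbounded coefficients meets two sharp thresholds. Let $\alpha$ be the tail exponent of the observation function, defined in (H2) below, and let $\varphi$ be a Lipschitz test function.

| Tails | Worst-case behaviour under $\mathbb P$ |
|---|---|
| $\alpha>2$ | MLPF cost $\mathcal O(\epsilon^{-3})$ |
| $\alpha=2$ | Polynomial cost, with arbitrarily large exponent |
| $\alpha<2$, with $\varphi$ bounded or $\alpha>1$ | PF cost $\exp\{\Theta(\log^{2/\alpha}\epsilon^{-1})\}$; MLPF cost from level $0$ is $\exp\{\Theta(\log^{4/\alpha^2}\epsilon^{-1})\}$ (lower bound at time one) |
| $\alpha\le1$, $\varphi$ unbounded | The MSE can tend to infinity along every polynomial tuning (Section 3.3) |

The multilevel penalty arises because a coarse level is a misspecified model for the data. Neither this penalty nor the divergence occurs under $\overline{\mathbb P}$.

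Subsequent work on MLPFs develops other couplings and upper bounds [1, 9, 10, 16], and unbiased estimators in continuous time [14]. Convergence results for PFs with unbounded functions or weights [6, 13] hold the data fixed. The closest negative result we know is that of Hutzenthaler, Jentzen and Kloeden [7], who prove almost sure divergence of the multilevel Euler method for a superlinear drift. In our setting the Euler scheme converges in every $\mathbb L_k$, and the mean square divergence comes from the weights. Weight collapse and sample size requirements for importance sampling are studied in [2, 3]. Our lower bounds borrow two standard tools from the theory of random Gibbs measures: Gaussian integration by parts (see e.g. [15]) and planting, that is, size-biasing one sample.

Sections 2 and 3 describe the problem and the algorithms. The theorems are in Section 4 and the examples in Section 5. The supporting lemmata are proved in the appendix.

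## 2 Problem

### 2.1 Notations

The time $t\in\mathbb N$ is fixed. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([t-1,t])$, and $\|\cdot\|_k$ for the $\mathbb L_k(\overline{\mathbb P})$ norm. Positive constants $c,C$ may change between lines and never depend on levels or sample sizes.

We use the following consequence of the Cameron–Martin formula. For a real Brownian motion $W$ and an absolutely continuous $\phi$ with $\phi_0=0$,
$$\mathbb P\big(\sup\nolimits_{[0,1]}|W-\phi|\le1\big)\ge c\exp\big\{-\tfrac12\textstyle\int_0^1\dot\phi^2\big\}.\tag{1}$$

### 2.2 Model

Under $\mathbb P$, with independent Brownian motions $B$ and $W$,
$$dY_\tau=h(X_\tau)d\tau+dB_\tau,\qquad dX_\tau=b(X_\tau)d\tau+\sigma(X_\tau)dW_\tau,\qquad X_0=x_*.$$
Under $\overline{\mathbb P}$ the signal has the same law and $Y$ is an independent Brownian motion. The data on $[0,t]$ generate the $\sigma$-field $\mathcal Y$.

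**(H1)** The functions $b$, $\sigma$ and $h$ are globally Lipschitz.

### 2.3 Discretized Model

Let $X^l$ be the Euler scheme with step $\Delta_l=2^{-l}$, held constant between grid points, and let $X^\infty=X$. Under (H1), $\sup_{\tau\le t}\|X^l_\tau-X_\tau\|_k\le C_k\Delta_l^{1/2}$ for every $k$ [12]. Set
$$Z^l_p=\exp\Big\{\int_0^ph(X^l_\tau)^*dY_\tau-\frac12\int_0^p|h(X^l_\tau)|^2d\tau\Big\},\qquad G^l_p=Z^l_p/Z^l_{p-1}.$$
For a function $f$ of the path, let $\gamma^l(f)=\overline{\mathbb E}[f(X^l)Z^l_t|\mathcal Y]$ and $\eta^l(f)=\gamma^l(f)/\gamma^l(1)$. A function $\varphi$ of the state is evaluated at time $t$. Then $d\mathbb P/d\overline{\mathbb P}=Z_t^\infty$, and $\eta=\eta^\infty$ is the filter.

**(H2)** For some $\alpha,c,C>0$, all $y\ge0$ and all $l\le\infty$,
$$\mathbb P\big(\sup\nolimits_{\tau\le t}|h(X^l_\tau)|>y\big)\le Ce^{-cy^\alpha}.$$

By Lemma A.4(a), (H2) follows from (H1) if $|h(x)|\le C\log^{2/\alpha}(e+|x|)$. A bounded $h$ satisfies it for every $\alpha$.

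## 3 Methodology

The algorithms are those of [11], written in terms of ancestral paths.

### 3.1 Particle Filter

Generation $1$ consists of $N$ independent Euler paths on $[0,1]$. Generation $p$ has empirical measure $\pi^N_p$ and normalized weights $w_i$ proportional to $G^l_p$. Each particle of generation $p+1$ independently picks ancestor $i$ with probability $w_i$. It then extends that path using a fresh unit-length *piece* of Brownian motion. The estimates are
$$\gamma^{l,N}(f)=\pi^N_t(G^l_tf)\prod_{p<t}\pi^N_p(G^l_p),\qquad\eta^{l,N}(f)=\gamma^{l,N}(f)/\gamma^{l,N}(1).$$
For $f\ge0$ one has $\overline{\mathbb E}[\gamma^{l,N}(f)|\mathcal Y]=\gamma^l(f)$ [4].

Every particle is driven by one of $N^t$ concatenations of pieces. Hence, whatever the data,
$$\mathbb P(\text{some particle lies in }\mathcal A)\le N^t\,\mathbb P(X^l\in\mathcal A).\tag{2}$$

### 3.2 Coupled Particle Filter

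A particle is now a pair of paths at levels $l$ and $l-1$, both extended with the same piece. Bars denote coarse quantities. The two ancestors are drawn from the maximal coupling of $(w_i)$ and $(\bar w_i)$, so both equal $i$ with probability $w_i\wedge\bar w_i$. Each marginal system is a PF. The difference of their estimates is denoted by $[\eta^l-\eta^{l-1}]^N(\varphi)$.

### 3.3 Multilevel Particle Filter

A *tuning* consists of levels $0\le l_0\le L$, with $L\ge1$, and sample sizes $N_{l_0},\dots,N_L$. Using independent runs, set
$$\widehat\eta(\varphi)=\eta^{l_0,N_{l_0}}(\varphi)+\sum_{l=l_0+1}^L[\eta^l-\eta^{l-1}]^{N_l}(\varphi),\qquad\mathrm{Cost}=\sum_{l=l_0}^LN_l\Delta_l^{-1}.$$
The MLPF of [11] has $l_0=0$, and the PF has $l_0=L$. We write $\mathrm{MSE}=\mathbb E[(\widehat\eta(\varphi)-\eta(\varphi))^2]$, and $\overline{\mathrm{MSE}}$ for the same quantity under $\overline{\mathbb P}$.

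A *polynomial tuning* is a sequence of tunings with $L\to\infty$ and $cL\le\log N_l\le CL$ at every level used. Its cost is $e^{\Theta(L)}$. The choices giving the costs $\epsilon^{-3}$ and $\epsilon^{-4}$ in [11] are polynomial tunings.

## 4 Theoretical Results

We start with the upper bounds.

**Theorem 4.1.** *Assume (H1) and (H2) with $\alpha>2$, and let $\varphi$ be Lipschitz. For every tuning,*
$$\mathrm{MSE}^{1/2}\le C\Big(N_{l_0}^{-1/2}+\sum_{l=l_0+1}^L\big(\Delta_l^{1/4}N_l^{-1/2}+N_l^{-1}\big)+\Delta_L^{1/2}\Big).$$

*Proof.* Lemma A.3 and Minkowski's inequality give this bound for the $\mathbb L_4(\overline{\mathbb P})$ norm of the error. Since $\|Z_t^\infty\|_2<\infty$, Cauchy–Schwarz transfers it to $\mathbb L_2(\mathbb P)$. ∎

Taking $l_0=0$, $\Delta_L\asymp\epsilon^2$ and $N_l=\lceil\epsilon^{-5/2}\Delta_l^{3/4}\rceil$ gives an MSE of $\mathcal O(\epsilon^2)$ at cost $\mathcal O(\epsilon^{-3})$. We do not claim that the exponent $3$ is optimal.

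**Theorem 4.2.** *Assume (H1) and (H2) with $\alpha\in(0,2]$, and let $\varphi$ be Lipschitz. Along any polynomial tuning:*

1. *$\overline{\mathrm{MSE}}\le C\exp(-cL^{\alpha/2})$.*
2. *If $\varphi$ is bounded or $\alpha>1$, then $\mathrm{MSE}\le C\exp(-cL^{\alpha^2/4})$.*
3. *If in addition $l_0\ge L^{\alpha/2}$, as for the PF, then $\mathrm{MSE}\le C\exp(-cL^{\alpha/2})$.*

*Proof.* We may assume that $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$. Let $\varphi_K$ be its truncation at $\pm K$, with $K\ge1$. For $k\in\{l,\infty\}$,
$$\gamma^k(1)\,|[\eta^{l,N}-\eta^k](\varphi_K)|\le|[\gamma^{l,N}-\gamma^k](\varphi_K)|+K|[\gamma^{l,N}-\gamma^k](1)|.$$
By Lemmata A.4(b) and A.5(a), the right side has $\overline{\mathbb P}$-mean at most
$$CK\big(e^{-c(\log N)^{\alpha/2}}+\Delta_l^{1/2}\mathbb I_{\{k=\infty\}}\big).$$
This also holds for $N=\infty$, where $\eta^{l,\infty}=\eta^l$.

The error is a sum of $\eta^L-\eta$ and at most $2L+1$ terms $\pm[\eta^{l,N}-\eta^l]$. Evaluate one term at $\varphi_K$, and let $\xi\in[0,1]$ be its absolute value divided by $2K$. By Lemma A.5(b),
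$$(\overline{\mathbb E}\xi)^2\le\overline{\mathbb E}[\gamma^k(1)\xi]\;\overline{\mathbb E}[1/\gamma^k(1)]\le Ce^{-cL^{\alpha/2}}.$$
Lemma A.4(c) then gives $\mathbb E\xi\le Ce^{-cL^{\alpha^2/4}}$. For part 3, decompose the error into terms $\pm[\eta^{l,N}-\eta]$ instead. For these, $\mathbb E\xi=\overline{\mathbb E}[\gamma^\infty(1)\xi]\le Ce^{-cL^{\alpha/2}}$.

This settles bounded $\varphi$. Otherwise use $(\varphi-\varphi_K)^2\le|x|^4/K^2$. By Lemma A.5(c), the filters have uniformly bounded expected fourth moments under $\overline{\mathbb P}$, and also under $\mathbb P$ if $\alpha>1$. So each term has second moment at most $C(K^2\varrho+K^{-2})$, where $\varrho\le1$ is the relevant bound on the mean of $\xi$. Take $K=\varrho^{-1/4}$ and sum the terms. ∎

The next two theorems show that the thresholds and the exponents are sharp. They are proved in Section 5.

**Theorem 4.3.** *Let $t\in\mathbb N$, $\alpha\in(0,2]$ and $\theta\in(0,1]$. There is a uniformly elliptic model on $\mathbb R^4$, satisfying (H1) and (H2), with the following properties.*

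1. *For $\varphi(x)=\cos x^{(4)}$ and every tuning,*
$$\mathrm{MSE}\ge c\exp\{-\theta(\log\mathrm{Cost})^{\alpha/2}\}.$$
2. *If $\alpha=1$ and $\theta=1/4$, then for $\varphi(x)=x^{(4)}$ and along every polynomial tuning,*
$$\mathrm{MSE}\ge e^{c\sqrt L}\quad\text{for all large }L.$$

**Theorem 4.4.** *Let $t=1$ and $\alpha\in(0,2)$. There are a model satisfying (H1) and (H2), with a linear but degenerate signal equation, and a bounded Lipschitz $\varphi$, such that for small $\epsilon$ every tuning with $l_0=0$ and $\mathrm{MSE}\le\epsilon^2$ has*
$$\mathrm{Cost}\ge\exp\{c\log^{4/\alpha^2}\epsilon^{-1}\}.$$

On the same model, Theorem 4.2(3) shows that the PF needs cost at most $\exp\{C\log^{2/\alpha}\epsilon^{-1}\}$. It also shows that raising the base level removes the penalty.

**Remark 4.1.** In Theorem 4.3(2), $\overline{\mathrm{MSE}}\to0$ by Theorem 4.2(1). The estimator therefore converges in probability under both measures, and simulations under $\overline{\mathbb P}$ do not reveal the divergence.

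**Remark 4.2.** The appendix of [11] bounds the weights by pathwise envelopes. These are exponential in the total variation of the data on the grid, so their moments grow with $l$. Lemma A.3 avoids them, and none of our proofs relies on the estimates of [11].

**Remark 4.3.** We treat resampling at integer times only. However, when $l_0=0$ the proof of Theorem 4.3(1) uses level $1$ alone, so resampling more often at finer levels does not help. Theorem 4.4 holds however the resampling steps are coupled, since none has occurred by time one.

## 5 Examples

Write $\beta=2/\alpha$. From now on, $w_i$ are the final weights of the fine filter in one specified run.

We pass from weights to errors as follows. Suppose that, given a $\sigma$-field $\mathcal H$, the only randomness left in the error lies in the values $\varphi(X^i_t)$ of that filter, and that these are conditionally independent. Then
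$$\mathrm{MSE}\ge\mathbb E\sum_iw_i^2\,\mathrm{Var}(\varphi(X^i_t)|\mathcal H).\tag{3}$$
Also, if $\zeta$ is Gaussian with mean $\mu$ and variance $v$, then
$$\mathrm{Var}(\cos\zeta)=\tfrac12(1-e^{-v})(1-e^{-v}\cos2\mu)\ge\tfrac12(1-e^{-v})^2.\tag{4}$$

### 5.1 An Elliptic Model

The signal $(V,S,U,R)$ starts at $(0,0,1,0)$ and solves
$$dV=dW^1,\qquad dS=\tfrac12S\,d\tau+\sqrt{1+S^2}\,dW^2,$$
$$dU=U\,dW^1+\sqrt{1+U^2}\,dW^3,\qquad dR=U\,d\tau+dW^4.$$
Then $S=\sinh W^2$ and $\sigma\sigma^*\ge\frac12I$. Put $\delta=2^{-15}$, $M=10^4t/\delta$ and $\lambda=M(\delta\theta)^{-1/\alpha}$. With $\omega=\operatorname{arcsinh}s$, define
$$a(\omega)=\lambda\omega_+^\beta,\qquad\mathsf o(\omega)=Ma(\omega)(\cos e^{\omega/2},\sin e^{\omega/2}),\qquad h=(v+a(\omega),\ \mathsf o(\omega)).$$
Since $d\omega/ds=1/\cosh\omega$, the function $h$ is Lipschitz. Assumption (H2) follows from Lemma A.4(a).

When the true $S$ is large, the first channel carries a large drift. A particle with large $S$ cannot follow the phase in the other channels and is penalized. The weight goes instead to a particle with large $V$, and hence with exponentially large $U$. Lemma A.1 makes this precise.

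*Proof of Theorem 4.3.* **Part 1.** Use level $l=\max(l_0,1)$.

If $l_0\ge1$, let $\mathcal H$ contain everything except the last $W^4$ pieces of this run. Then the $R^i_t$ are conditionally independent Gaussians of variance $1$.

For any level $l>l_0$, let $\mathcal H$ contain everything except, for each particle, the difference of its last two fine $W^3$ increments. The coarse filter is $\mathcal H$-measurable. The $R^i_t$ are conditionally independent Gaussians of variance
$$\tfrac12\Delta_l^3\big(1+(U^i_{t-2\Delta_l})^2\big).\tag{5}$$
For $l=1$ this is at least $1/16$.

In both cases (3) and (4) give $\mathrm{MSE}\ge c\,\mathbb E\sum_iw_i^2$. Apply Lemma A.1 for large $N_l$, and $\sum_iw_i^2\ge1/N_l$ otherwise.

**Part 2.** Use level $l=\max(l_0,\lceil2\log_2L\rceil)$. Write $\Delta=\Delta_l$, $n=1/\Delta$, $N=N_l$ and $q=\sqrt{\log N}$.

Outside an event of probability $\mathcal O(Nne^{-n/8})=o(1/N)$, every $W^1$ piece has grid increments bounded by $1/2$, with squares summing to at most $2$. Remove this exceptional event from the event of Lemma A.1. What remains, $\Omega'$, has probability at least $e^{-q/4}$.

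Let $\mathcal H_0$ contain everything except the $W^3$ pieces of this run. It determines the weights, the ancestors and $\Omega'$. Along the heaviest particle, let $\xi_k$ and $\zeta_k$ be the increments of $W^1$ and $W^3$. On $\Omega'$, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
$$\mathbb E[U_{k\Delta}|\mathcal H_0]=\Pi_k:=\prod_{j\le k}(1+\xi_j)\ge e^{q/4-2t}\qquad\text{for }k\Delta\in[t-2\delta,t].$$

If $l>l_0$, then (3) and (5) give
$$\mathrm{MSE}\ge c\Delta^3e^{q/2}\,\mathbb P(\Omega')\ge cL^{-6}e^{q/4}.$$

If $l=l_0$, let $\chi$ be the heaviest particle's $W^3$ increment over $[t-1,t-\frac12]$. The conditional mean of $\zeta_{j+1}U_{k\Delta}$ vanishes for $k\le j$. For $k>j$, on $\Omega'$,
$$\mathbb E[\zeta_{j+1}U_{k\Delta}|\mathcal H_0]=\Delta\,\mathbb E\big[\sqrt{1+U_{j\Delta}^2}\,\big|\mathcal H_0\big]\frac{\Pi_k}{\Pi_{j+1}}\ge\tfrac23\Delta\Pi_k.$$
Summing over $j$ and $k$ gives $\mathbb E[\chi R_t|\mathcal H_0]\ge ce^{q/4}$. No other particle depends on $\chi$, and this one has weight at least $1/2$. By Cauchy–Schwarz, $\mathrm{MSE}\ge ce^{q/2}\mathbb P(\Omega')\ge ce^{q/4}$.

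Since $q\asymp\sqrt L$, the result follows. ∎

### 5.2 A Model with a Multilevel Penalty

Here $\beta>1$. The signal $(V,U,S,P,\Theta,R)$ starts at $(0,1,1,1,\frac12,0)$ and solves
$$dV=dW^1,\qquad dU=U\,dW^1,\qquad dS=S\,dW^2,$$
$$dP=P\,d\tau+2P\,dW^2,\qquad d\Theta=\Theta\,dW^3,\qquad dR=R\,d\tau+dW^4.$$
With $\ell(x)=\log(x\vee1)$, let $h=(v+a,\ \mathsf o)$, where
$$a=\big(\ell(s)^\beta-|\sqrt{p\vee1}-s|\big)_+,\qquad\mathsf o=\big(\ell(u)^\beta\wedge\ell(\vartheta)^{\beta^2}\big)\big(\cos\sqrt{\vartheta_+},\ \sin\sqrt{\vartheta_+}\big).$$
The function $h$ is Lipschitz and $|h|\le|v|+\ell(s)^\beta+\ell(u)^\beta$. So (H1) and (H2) hold.

The true signal satisfies $P=S^2$ and can keep $a$ large. The Euler scheme breaks this identity and must explain such data by a large $V$. This makes $U$ large, which lifts the cap on $\mathsf o$ and gives the weights a heavy tail. Lemma A.2 makes this precise.

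*Proof of Theorem 4.4.* Let $\varphi$ be the cosine of the last coordinate, and put $\Lambda=\log\epsilon^{-1}$. Since $R$ is independent of the weights and the data,
$$\mathbb E\widehat\eta(\varphi)=e^{-v_L/2},\qquad\eta(\varphi)=e^{-v_\infty/2},$$
where $v_\infty=(e^2-1)/2$ and
$$v_L=\frac{(1+\Delta_L)^{2/\Delta_L}-1}{2+\Delta_L}\le\frac{e^2-1}{2+\Delta_L}.$$
The bias is thus at least $c\Delta_L$, which forces $\Delta_L\le C\epsilon$. For small $\epsilon$ the estimator therefore contains the level $l\ge1$ with $\Lambda^{3\beta^3}\le n:=2^l<2\Lambda^{3\beta^3}$.

In that run, condition on everything except the differences of the last two fine $W^4$ increments. Each $R^i_1$ then has variance $\Delta_l^3/2$, so (3) and (4) give
$$\epsilon^2\ge cn^{-6}\,\mathbb E\sum_iw_i^2.$$
As $\sum_iw_i^2\ge1/N_l$, this implies $q^2:=\log N_l\ge\Lambda$.

If $q^2\ge\Lambda^{\beta^2}$ we are done. Otherwise $q^{6\beta}\le n\le2q^{6\beta^3}$, and Lemma A.2 gives $\epsilon^2\ge cn^{-6}\exp(-Cq^{2/\beta^2})$. Hence $q^2\ge c\Lambda^{\beta^2}$. ∎

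### 5.3 Geometric Brownian Motion

One of the test models of [11] already has superpolynomial cost under $\mathbb P$, once it is started away from zero.

**Proposition 5.1.** *Let $dX=\mu X\,d\tau+\sigma X\,dW$ with $x_*,\sigma>0$, and let $h(x)=\varphi(x)=x$, $t=2$ and $l_0=0$. For small $\epsilon$, $\mathrm{MSE}\le\epsilon^2$ requires $N_0\ge\exp\exp(c\sqrt{\log\epsilon^{-1}})$.*

*Proof.* Write $N=N_0$ and $y=Y_2-Y_1$. At level $0$, the time-one positions are $x_j=x_*(1+\mu+\sigma g_j)$, with $g_j$ independent standard Gaussians. The first weights are equal, so the offspring numbers $n_j$ are independent of $(g_j)$. Family $j$ has total weight $\omega_j\propto n_je^{yx_j-x_j^2/2}$. By (3),
$$\mathrm{MSE}\ge\sigma^2\,\mathbb E\sum_{j:n_j>0}\omega_j^2x_j^2/n_j.$$
This is positive for each $N$, so we may assume that $N$ is large.

Gaussian integration by parts, conditionally on $y$, gives
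$$\mathbb E\sum_jg_j\omega_j=\sigma x_*\,\mathbb E\sum_j(y-x_j)\omega_j(1-\omega_j).$$
Thus $\mathbb E[1-\sum_j\omega_j^2\,|\,y]\le C\sqrt{\log N}/y$ for $y>0$.

Given $y\ge\log N$, the following hold with probability tending to one: some $\omega_j\ge1/2$, all families have size at most $\log N$, and some surviving position lies in $[2,3]$. Together these force $x_j\ge1$. Hence, using (1),
$$\mathrm{MSE}\ge c\,\mathbb P(y\ge\log N)/\log N\ge e^{-C(\log\log N)^2}.\qquad∎$$

## A Proofs

### A.1 Objective and Structure

The main task is to prove the two weight estimates used in Section 5. This is done in Sections A.2 and A.3. Section A.4 treats the coupled filter under light tails. Sections A.5 and A.6 contain general estimates that do not depend on the rest of the appendix, and may be read first.

### A.2 Results for the Elliptic Model

**Lemma A.1.** *Consider the model of Section 5.1 and put $q=\sqrt{\log N}$. For all large $N$, uniformly in $l\ge1$, the following event has $\mathbb P$-probability at least $2e^{-\theta q^\alpha}$: the heaviest particle has weight at least $1/2$ and, if $\Delta_l\le\delta$, satisfies $V\ge q/4$ on $J=[t-2\delta,t]$.*

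*Proof.* Let $I=[t-1,t]$ and $m=Mq$. Define $r$ by $a(r)=m$, so that $r^2=\delta\theta q^\alpha$. Write $\omega=W^2$ for the true signal, and $h_i=(v_i+a_i,\mathsf o_i)$ for the step function $h(X^i)$ on $I$. Let $\kappa$ be the step function equal to $\sqrt2\min(\tau-t+1,\frac12)$ at grid points $\tau\in I$.

*Step 1: a rare signal.* By Lemma A.5(c) and Markov's inequality, there is a constant $K$ such that, with probability at least $1/2$, the signal and at least $N/2$ resampled particles lie in $\{|x|\le K\}$ at time $t-1$. Let $F$ be the event that this occurs and that:

- the true $V$ moves by at most $1$ on $I$, and $|\int_I\kappa\,dB^{(1)}|\le1$;
- $\omega$ stays within $1$ of the path that is constant until $t-2\delta$, rises linearly to $r+1$ at $t-\delta$, and is then constant.

By (1), for large $N$,
$$\mathbb P(F)\ge ce^{-(r+1+K)^2/(2\delta)}\ge4e^{-\theta q^\alpha}\ge1/N.$$
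Put $A=a(\omega)\mathbb I_J$ and $\bar A=\int_IA$. On $F$ we have $h^{(1)}(X)=A+\mathcal O(1)$, $\delta m\le\bar A\le4\delta m$ and $\|A\|\le m$.

*Step 2: no particle follows the phase.* Let $f$ be a unit vector of $L^2(I;\mathbb R^2)$ that is independent of the increments of $\omega$ on $I$. Where $\omega\le\sqrt r$, we have $|\mathsf o(\omega)|=\mathcal O(\sqrt q)$. Let $\mathsf o'=\mathsf o\,\mathbb I_{(\sqrt r,r+2]}$, which is bounded by $D=2Mm$.

Substitute $x=e^{\omega/2}$ and apply the second mean value theorem. This shows that $\mathsf o'$ has an antiderivative bounded by $Cr^{\beta/2}e^{-\sqrt r/2}\le1/D$. Gaussian integration by parts then gives
$$\big|\mathbb E[\mathsf o'(\omega_{\tau+s})|\omega_\tau]\big|\le1\qquad\text{for }s\ge D^{-2}.$$

Split $I$ into $\lfloor D^2\rfloor$ equal blocks $I_k$, and set $\xi_k=\int_{I_k}f^*\mathsf o'(\omega)$. On $F$, $\xi_1=0$. Moreover $|\xi_k|\le c_k:=D\int_{I_k}|f|$, and $\sum_kc_k^2\le2$.

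For $k\ge2$, centre $\xi_k$ conditionally on the path up to the start of $I_{k-1}$. The absolute values of the centring terms sum to at most $\int_I|f|\le1$. Apply the Azuma–Hoeffding inequality, with deviation $4q$, to the odd and even blocks separately. On $F$, outside an event of probability $4N^{-4}$,
$$|\langle f,\mathsf o(\omega)\rangle|\le8q+\mathcal O(\sqrt q).$$

The particle paths are independent of the true increments of $(W,B)$ on $I$. So this bound applies to each non-zero $\mathsf o_i$, after normalization. Likewise $|\int_Ih_i^*dB|\le3q\|h_i\|$ for all $i$, outside probability $\mathcal O(N^{-3})$. Finally, $|\langle A,a_i\rangle|\le m\|\mathsf o_i\|/M\le q\|h_i\|$. The log-weights $H_i$ therefore satisfy
$$\big|H_i-\langle A,v_i\rangle+\tfrac12\|h_i\|^2\big|\le13q\|h_i\|,\qquad\text{so}\qquad H_i\le\langle A,v_i\rangle-\tfrac14\|h_i\|^2+169q^2.\tag{6}$$

*Step 3: the heaviest particle.* Let $F'\subset F$ be the event on which (6) holds for all $i$ and:

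- every $W^1$ piece is bounded by $3q$;
- every last $W^1$ piece oscillates by at most $6\sqrt{2\delta}\,q\le q/12$ on $J$;
- some particle $j$ has $v_j\ge q/2$ on $[t-\frac12,t]$ and $\|h_j\|\le4q$.

Then $\mathbb P(F\setminus F')=\mathcal O(N^{-3})$. The first two items follow from union bounds. For the third, consider a particle starting in $\{|x|\le K\}$. With probability at least $cN^{-1/2}/q$, its $V$ rises by at least $q/\sqrt2$ in the first half of $I$ and then moves by at most $1$, while its $S$ stays below a fixed constant. There are at least $N/2$ independent trials.

On $F'$, (6) gives $\max_iH_i\ge\bar Aq/2-60q^2$. Since $\bar A\ge10^4q$, the heaviest particle satisfies
$$\langle A,v\rangle\ge\bar Aq/2-229q^2\ge\bar Aq/3.$$
If $\Delta_l\le\delta$, its $V$ reaches $q/3$ in $J$, and hence is at least $q/4$ throughout $J$.

*Step 4: collapse.* The entropy of $(w_i)$ is at most $q^2$. So on $F'$ we have $\sum_iw_iH_i\ge\max_iH_i-q^2\ge0$. Averaging (6) and using $v_i\le3tq$ gives
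$$\sum_iw_i\|h_i\|^2\le4(3tq\bar A+169q^2)\le(700tq)^2.$$
By (2) and (H2), $\mathbb E\max_i\|h_i\|^2\le C(\log N)^{2/\alpha}$. Applying Cauchy–Schwarz on $F\setminus F'$, we obtain
$$\mathbb E\Big[\sum_iw_i\|h_i\|\,\Big|\,F\Big]\le700tq+o(1).$$

The variables $g_i=\sqrt2(V^i_{t-1/2}-V^i_{t-1})$ are standard Gaussians, independent of $F$ and of the data. With the Brownian bridges and all other noise held fixed,
$$\frac{\partial H_i}{\partial g_i}=\int_I\kappa\,dY^{(1)}-\langle\kappa,v_i+a_i\rangle\ge5000tq-\|h_i\|\qquad\text{on }F.$$
Since $\partial w_i/\partial g_i=w_i(1-w_i)\,\partial H_i/\partial g_i$, Gaussian integration by parts yields
$$\sqrt2\,q\ge\mathbb E\max_ig_i\ge\mathbb E\Big[\sum_ig_iw_i\Big|F\Big]\ge5000tq\,\mathbb E\Big[1-\sum_iw_i^2\Big|F\Big]-700tq-o(1).$$
Thus $\mathbb E[1-\sum_iw_i^2|F]\le1/5$, and $\mathbb P(\max_iw_i\ge1/2\,|F)\ge3/5$. Intersecting with $F'$ completes the proof. ∎

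### A.3 Results for the Second Model

**Lemma A.2.** *Consider the model of Section 5.2 with $t=1$. Put $q=\sqrt{\log N}$ and $n=2^l$. If $N$ is large and $q^{6\beta}\le n\le2q^{6\beta^3}$, then*
$$\mathbb E\sum_iw_i^2\ge\exp(-Cq^{2/\beta^2}).$$

*Proof.* Let $\Delta=1/n$, $m=Mq^{1/\beta}$ and $r=m^{1/\beta}$, where the constant $M$ is chosen in Step 2. Then $m^2=o(q^2)$, and $n$ and $q$ are polynomially bounded in $r$. We must prove a lower bound $e^{-Cr^2}$.

The particles are i.i.d., with law $\mu$ say. Factor the weight as $G=G'G''$, where $G'$ comes from the first channel and $G''$ from the other two.

*Step 1: Euler paths cannot keep $a$ large.* Let $\mathcal T$ be the set of paths for which:

- the grid increments of $W^1$ and $W^2$ are bounded by $1/2$, and those of $W^1$ have squares summing to at most $2$;
- $|W^1|$ and $|W^2|$ are at most $3q$ on the grid;
- $\|a\|^2\le2m$.

We claim that $\mu(\mathcal T^c)=\mathcal O(N^{-4})$. For the first two items this follows from Gaussian and chi-square tail bounds. These items imply $\log U\ge V-2$ and $a,|\mathsf o|\le(3q)^\beta$.

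If $a>\sqrt m$ at step $k$, then $S_k>e^{\sqrt r}$ and $|P_k/S_k^2-1|\le3r^{\beta/2}e^{-\sqrt r}$. The last increment $\xi\in[-\frac12,\frac12]$ of $W^2$ then satisfies
$$\big|(1+\xi)^2-P_{k-1}S_{k-1}^{-2}(1+\Delta+2\xi)\big|\le\varrho:=7r^{\beta/2}e^{-\sqrt r}.$$
A monic quadratic has modulus at most $\varrho$ on a set of length at most $4\sqrt\varrho$. So this event has conditional probability at most $4\sqrt{n\varrho}\le1/n$.

It occurs at $j=\lceil q^2\rceil$ or more steps with probability at most $1/j!\le N^{-4}$. Otherwise $\|a\|^2\le m+j(3q)^{2\beta}/n\le2m$. This proves the claim.

*Step 2: the data make $U$ large.* Let $F$ be the event that the true signal has $|V|\le1$ and $\Theta\le1$ throughout, and that $\log S$ stays within $1$ of $(r+2)\min(2\tau,1)$. By (1), $\mathbb P(F)\ge e^{-Cr^2}$.

Fix a true path in $F$. Then $f=h^{(1)}(X)$ satisfies $-1\le f\le2m$, and $f\ge m$ on $[\frac12,1]$. The other two channels are pure noise. With $g=v+a$,
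$$\log G'=\langle f,g\rangle+\int g\,dB^{(1)}-\tfrac12\|g\|^2.$$
Set $\Gamma=\mu(G'\mathbb I_{\mathcal T})$ and $dQ=\Gamma^{-1}G'\mathbb I_{\mathcal T}\,d\mu$. Under $Q$, the process $W^3$ remains a Brownian motion independent of $(W^1,W^2)$.

By (1), the paths in $\mathcal T$ that stay within $1$ of $V_\tau=m\tau/4$ on the grid have $\mu$-mass at least $ce^{-m^2/32}$. Jensen's inequality on this set gives
$$\log\Gamma\ge\big(\tfrac3{32}-\tfrac1{96}-\tfrac1{32}-o(1)\big)m^2+\int\bar g\,dB^{(1)},$$
for a deterministic $\bar g$ with $\|\bar g\|\le m$. Hence $\Gamma\ge e^{m^2/20}$ with probability tending to one.

On $\mathcal T$, the mean of $G'$ over $B^{(1)}$ is $e^{\langle f,v\rangle+o(m^2)}$. Therefore, in mean over $B^{(1)}$:

- $\mu(G';\ \mathcal T,\ \langle f,v\rangle\le m^2/40)\le e^{m^2/40+o(m^2)}$;
- $\mu(G';\ \mathcal T,\ \max|v|>8m)\le1$, by the Gaussian tail of $\max|v|$;
- $\mu((G')^2;\ \mathcal T,\ \max|v|\le8m)\le e^{Cm^2}$.

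Also $Q(G'<\Gamma e^{-q^2/2})\le e^{-q^2/2}$. By Markov's inequality, with probability at least $1/2$ over $B^{(1)}$, the measure $Q$ gives mass at least $1/2$ to the paths satisfying
$$\langle f,v\rangle>m^2/40,\qquad\max|v|\le8m,\qquad|\log(G'/\Gamma)|\le q^2/2.\tag{7}$$
Fix such a $B^{(1)}$.

The first two conditions in (7) imply $\int v_+\ge m/90$. So there is an absolute constant $c_0\in(0,1)$ such that $\log U\ge c_0m$ on a subset of $[c_0,1]$ of measure at least $c_0$. Choose $M$ so that $c_0(c_0M)^{2\beta}\ge4$.

*Step 3: planting a particle.* The remaining randomness consists of the particles and the last two channels. Tilt its law by $G_1\mathbb I_{\mathcal T}(X^1)/\Gamma$, where $X^1$ is the first particle and $G_1$ its weight, and call the result $\mathbb Q$. Under $\mathbb Q$, the first particle has law $Q$, those channels have drift $\mathsf o_1$, and the other particles are unchanged. In particular,
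$$\log(G_1/\Gamma)=\log(G_1'/\Gamma)+\tfrac12\|\mathsf o_1\|^2+\|\mathsf o_1\|\zeta,$$
where $\zeta$ is an independent standard Gaussian. We claim that
$$\mathbb Q(\mathcal W)\ge e^{-C_1r^2},\qquad\mathcal W=\{N\Gamma\le G_1\le eN\Gamma\}.\tag{8}$$

Fix the first particle's $(W^1,W^2)$ satisfying (7). Write its $W^3$ as $z\tau$ plus a Brownian bridge, where $z$ is standard Gaussian. With probability at least $c$, the bridge is bounded by $1$ and has increments bounded by $1/4$, with squares summing to at most $2$. Then $\log\Theta_{k\Delta}=zk\Delta+\mathcal O(1)$ for $0\le z\le2r/c_0$.

At $z=0$ we have $\|\mathsf o_1\|=\mathcal O(1)$. At $z=2r/c_0$ we have $\|\mathsf o_1\|^2\ge c_0(c_0m)^{2\beta}\ge4q^2$. In between, $\|\mathsf o_1\|^2$ is Lipschitz in $z$ with constant at most $r^C$. Hence
$$\big|\log(G_1'/\Gamma)+\tfrac12\|\mathsf o_1\|^2-q^2\big|\le1$$
on a subinterval of $[0,2r/c_0]$ of length at least $r^{-C}$. This interval has Gaussian probability at least $e^{-Cr^2}$. On it $\|\mathsf o_1\|\asymp q$, so $\mathcal W$ has conditional probability at least $c/q$. This proves (8).

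*Step 4: the other particles.* Integrating out the observation noise gives
$$\mathbb E_{\mathbb Q}[G_2\mathbb I_{\mathcal T}(X^2)]=\Gamma\,(Q\otimes Q)\big(e^{\langle\mathsf o_1,\mathsf o_2\rangle}\big).$$
Condition on $(W^1,W^2)$ for both paths. We show that, given the past, the next value of $\mathsf o$ on either path has mean of norm at most $r+1$. Let $\vartheta$ be the current value of $\Theta$, and put $\vartheta_0=\exp(r^{1/\beta^2})$.

If $|\vartheta|\le\vartheta_0/2$, the next amplitude is at most $r$, except with probability $2e^{-n/2}$. It is always at most $(3q)^\beta$.

If $|\vartheta|>\vartheta_0/2$, regard $\mathsf o$ as a function of the next value $x$ of $\Theta$. Its amplitude is non-decreasing, so by the second mean value theorem it has an antiderivative bounded by $Cq^\beta|x|^{1/2}$. Gaussian integration by parts bounds the mean by $Cq^\beta\sqrt{n/|\vartheta|}=o(1)$.

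The two paths are independent and $|\mathsf o_1^*\mathsf o_2|\le(3q)^{2\beta}$. Applying Hoeffding's lemma at each step gives
$$(Q\otimes Q)\big(e^{\langle\mathsf o_1,\mathsf o_2\rangle}\big)\le\exp\big\{(r+1)^2+(3q)^{4\beta}/n\big\}\le e^{2r^2}.$$
So $\Sigma=\sum_{i\ge2}G_i$ exceeds $N\Gamma e^{(C_1+3)r^2}$ with $\mathbb Q$-probability at most $\mathcal O(N^{-3})+e^{-(C_1+1)r^2}$. This is less than half the bound in (8).

Finally, undo the tilt. Conditionally on the true path and $B^{(1)}$ fixed above,
$$\mathbb E\sum_iw_i^2=N\,\mathbb Ew_1^2\ge e^{-1}\,\mathbb E_{\mathbb Q}\Big[\mathbb I_{\mathcal W}\Big(1+\frac\Sigma{N\Gamma}\Big)^{-2}\Big]\ge e^{-Cr^2}.$$
Multiplying by $\mathbb P(F)/2$ completes the proof. ∎

### A.4 Results for the Coupled Particle Filter

Write $\xi=\mathcal O_*(d)$ if $\|\xi\|_k\le C_kd$ for every $k$, uniformly in $l$ and $N$.

**Lemma A.3.** *Assume (H1) and (H2) with $\alpha>2$. Let $\varphi$ be Lipschitz and put $d=\Delta_l^{1/2}+1/N$. Then*
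$$[\eta^l-\eta](\varphi)=\mathcal O_*(\Delta_l^{1/2}),\qquad[\eta^{l,N}-\eta^l](\varphi)=\mathcal O_*(N^{-1/2}),$$
$$[\eta^l-\eta^{l-1}]^N(\varphi)-[\eta^l-\eta^{l-1}](\varphi)=\mathcal O_*(\sqrt{d/N}).$$

*Proof.* We drop level superscripts. Consider functions $F$ of $(X^l,Y)$ and $\bar F$ of $(X^{l-1},Y)$, where both schemes are driven by $W$. Call $(F,\bar F)$ *matched* if both are $\mathcal O_*(1)$ and $F-\bar F=\mathcal O_*(\Delta_l^{1/2})$. Matched pairs are closed under sums, products and conditional expectations. They are closed under reciprocals when these are $\mathcal O_*(1)$.

For real $k$,
$$\overline{\mathbb E}[G_p^k|W]=\exp\Big\{\tfrac{k^2-k}2\int_{p-1}^p|h(X^l_\tau)|^2d\tau\Big\}.$$
Since $\alpha>2$, it follows that $G_p^{\pm1}=\mathcal O_*(1)$. The strong Euler rate and the inequality $|x-y|\le(x+y)|\log x-\log y|$ show that $(G_p,\bar G_p)$ is matched. The same argument with $X$ in place of $X^{l-1}$, together with the closure properties, proves the first assertion.

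Call a particle *intact* if its two components chose the same ancestor at every resampling along its lineage, and *broken* otherwise. Let $\mathsf M$ denote integration over the last piece. We prove the following for each generation $p$, by induction. Here $F=\mathcal O_*(1)$ is any function of one component and the data, and $\Psi=\mathcal O_*(1)$ is any function of both components and the data:
$$\pi^N_p(|F|)=\mathcal O_*(1),\qquad\frac1N\sum_{\rm intact}|\Psi^i|=\mathcal O_*(1),\qquad\frac1N\sum_{\rm broken}|F^i|=\mathcal O_*(d).\tag{9}$$
These statements imply $1/\pi^N_p(G_p)\le\pi^N_p(1/G_p)=\mathcal O_*(1)$. For matched pairs and $j=1,2$, they also give
$$\frac1N\sum_i|F^i-\bar F^i|^j=\mathcal O_*(d),\qquad\frac1{\pi_p^N(G_p)}-\frac1{\bar\pi_p^N(\bar G_p)}=\mathcal O_*(d).\tag{10}$$

For $p=1$ all particles are i.i.d. and intact, so (9) is clear. Assume (9) for generation $p$. The conditional mean of $\pi^N_{p+1}(|F|)^k$ is at most
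$$\pi^N_p(1/G_p)\,\pi^N_p(G_p\mathsf M|F|^k)=\mathcal O_*(1).$$
This gives the first statement. The second follows in the same way, because $w_i\wedge\bar w_i\le w_i$.

For the third, take $F$ to be fine, the coarse case being symmetric. For a new particle, the conditional mean of $|F|\mathbb I_{\rm broken}$ is at most
$$\mathsf b(F):=\sum_{\rm broken}w_i(\mathsf M|F|)^i+\sum_{\rm intact}|w_i-\bar w_i|(\mathsf M|F|)^i.$$
Moreover,
$$N|w_i-\bar w_i|\le\frac{|G_p^i-\bar G_p^i|}{\pi^N_p(G_p)}+\bar G_p^i\,\Big|\frac1{\pi_p^N(G_p)}-\frac1{\bar\pi_p^N(\bar G_p)}\Big|.$$
So $\mathsf b(F)=\mathcal O_*(d)$ by (9) and (10). Rosenthal's inequality for non-negative variables bounds the required $k$th moment by
$$C_k\overline{\mathbb E}\big[\mathsf b(F)^k+N^{1-k}\mathsf b(|F|^k)\big]\le C_k(d^k+N^{1-k}d)\le C_kd^k.$$
This proves (9).

Now let $\pi_p(F)=\overline{\mathbb E}[Z_{p-1}F|\mathcal Y]/\overline{\mathbb E}[Z_{p-1}|\mathcal Y]$ and $e_p=\pi^N_p-\pi_p$. We show by induction that, for matched pairs,
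$$e_p(F),\ \bar e_p(\bar F)=\mathcal O_*(N^{-1/2}),\qquad e_p(F)-\bar e_p(\bar F)=\mathcal O_*(\sqrt{d/N}).\tag{11}$$
Let $s_p(F)$ be $\pi^N_p(F)$ minus its conditional mean. Symmetrization and Khintchine's inequality, with (9) and (10), show that $s_p$ satisfies (11). We have $e_1=s_1$ and
$$e_{p+1}(F)=s_{p+1}(F)+\frac{e_p(F')}{\pi^N_p(G_p)},\qquad F'=G_p\big(\mathsf MF-\pi_{p+1}(F)\big).$$
The pair $(F',\bar F')$ is matched. By (10) and the induction hypothesis, the fine and coarse quotients are $\mathcal O_*(N^{-1/2})$ and differ by $\mathcal O_*(\sqrt{d/N}+d/\sqrt N)$. This proves (11).

Finally, $[\eta^{l,N}-\eta^l](\varphi)$ is a quotient of the same form, with $p=t$ and $F'=G_t(\varphi-\eta^l(\varphi))$. The single-filter estimates use no coupling, so they also hold for $l=0$. ∎

### A.5 Results for the Non-Linear Filter

**Lemma A.4.** *Assume (H1).*

*(a) For $l\le\infty$ and $u\ge0$, $\mathbb P(\sup_{\tau\le t}|X^l_\tau|>e^u)\le Ce^{-cu^2}$.*

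*(b) If $\varphi$ is $1$-Lipschitz and bounded by $K\ge1$, then $\overline{\mathbb E}|[\gamma^l-\gamma^\infty](\varphi)|\le CK\Delta_l^{1/2}$.*

*(c) Assume also (H2) with $\alpha\le2$. If $\xi\in[0,1]$, $s>0$ and $\overline{\mathbb E}\xi\le e^{-2s}$, then $\mathbb E\xi\le Ce^{-cs^{\alpha/2}}$.*

*Proof.* (a) Let $\ell_k=\log(1+|X^l_{k\Delta_l}|^2)$, and let $\xi$ be the next Brownian increment. Treating $|\xi|\le1$ and $|\xi|>1$ separately gives
$$\ell_{k+1}-\ell_k\le\nu_k^*\xi+C\Delta_l+C\big(\sqrt{1+|\xi|^2}-1\big),$$
where $\nu_k$ is adapted and bounded. The right side is $C$-Lipschitz in $\xi$ and has conditional mean $\mathcal O(\Delta_l)$. By Gaussian concentration, $\exp(p\ell_k-Cp^2k\Delta_l)$ is a supermartingale for $p\ge1$. Apply the maximal inequality and optimize over $p$. The case $l=\infty$ follows by passing to the limit.

(b) Given $W$, Pinsker's inequality bounds the mean of $|Z^l_t-Z^\infty_t|$ by the $L^2([0,t])$ norm of $h(X^l)-h(X)$. The strong Euler rate gives the claim.

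(c) We have $\mathbb E\xi\le e^{-s}+\mathbb P(\log Z^\infty_t>s)$. Under $\mathbb P$ and given $X$, the variable $\log Z_t^\infty$ is Gaussian with variance $v=\int_0^t|h(X)|^2$ and mean $v/2$. Hence
$$\mathbb P(\log Z_t^\infty>s)\le\mathbb P(v>s)+e^{-s/8}\le Ce^{-cs^{\alpha/2}}.\qquad∎$$

### A.6 Results for the Particle Filter

**Lemma A.5.** *Assume (H1) and (H2) with $\alpha\le2$. Uniformly in $l$ and $N$:*

*(a) If $|f|\le1$, then $\overline{\mathbb E}|[\gamma^{l,N}-\gamma^l](f)|\le Ce^{-c(\log N)^{\alpha/2}}$.*

*(b) $\overline{\mathbb E}[1/\gamma^l(1)]\le C$, including $l=\infty$.*

*(c) For $u\ge0$,*
$$\overline{\mathbb E}\,\eta^{l,N}(|x|>e^u)\le Ce^{-cu^2},\qquad\mathbb E\,\eta^{l,N}(|x|>e^u)\le Ce^{-cu^\alpha}.$$
*The same bounds hold for $\eta^l$, $l\le\infty$.*

*Proof.* (a) Let $\mathcal A_y=\{\sup_\tau|h(X^l_\tau)|\le y\}$, and suppose first that $f$ vanishes off $\mathcal A_y$. Let $\nu_p$ be the conditional law of a particle of generation $p$. Put
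$$\mathsf Z_p=\prod_{k\le p}\pi^N_k(G^l_k),\qquad f_p=\overline{\mathbb E}[fZ^l_t/Z^l_{p-1}\,|\,X^l_{[0,p]},\mathcal Y].$$
The usual telescoping decomposition [4] reads
$$[\gamma^{l,N}-\gamma^l](f)=\sum_{p=1}^t\mathsf Z_{p-1}[\pi^N_p-\nu_p](f_p).$$
The $p$th term has mean absolute value at most $N^{-1/2}\overline{\mathbb E}[\mathsf Z_{p-1}\nu_p(f_p^2)^{1/2}]$. By unbiasedness, $\overline{\mathbb E}\mathsf Z_{p-1}=1$ and
$$\overline{\mathbb E}[\mathsf Z_{p-1}\nu_p(f_p^2)]\le\overline{\mathbb E}[f^2(Z^l_t)^2/Z^l_{p-1}]\le e^{ty^2}.$$
Cauchy–Schwarz now gives
$$\overline{\mathbb E}|[\gamma^{l,N}-\gamma^l](f)|\le te^{ty^2/2}N^{-1/2}.\tag{12}$$
For general $f$, the part off $\mathcal A_y$ contributes at most $2\mathbb P(\mathcal A_y^c)$. Take $y^2=(\log N)/(2t)$.

(b) Fix $y$ such that $\mathbb P(\mathcal A_y)\ge1/2$ for all $l$, and let $\Gamma=\gamma^l(\mathbb I_{\mathcal A_y})\le\gamma^l(1)$. By Jensen's inequality,
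$$\overline{\mathbb E}[1/\Gamma]\le4\,\overline{\mathbb E}[\mathbb I_{\mathcal A_y}/Z^l_t]\le4e^{ty^2}.$$

(c) Let $f=\mathbb I_{\{|x|>e^u\}}$ and $\varrho=\mathbb P(|X^l_t|>e^u)$. With $y$ and $\Gamma$ as in (b),
$$\Gamma\,\eta^{l,N}(f)\le\gamma^{l,N}(f)+|[\gamma^{l,N}-\gamma^l](\mathbb I_{\mathcal A_y})|.$$
By (12), the bound on $\overline{\mathbb E}[1/\Gamma]$ and Cauchy–Schwarz,
$$\overline{\mathbb E}\eta^{l,N}(f)\le C(\varrho+N^{-1/2})^{1/2}.$$
By (2), the left side is also at most $N^t\varrho$. Use the second bound if $N\le\varrho^{-1/(2t)}$ and the first otherwise. This gives $\overline{\mathbb E}\eta^{l,N}(f)\le C\varrho^{1/(8t)}$. For $\eta^l$, use $\Gamma\eta^l(f)\le\gamma^l(f)$ directly. Parts (a) and (c) of Lemma A.4 complete the proof. ∎
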